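\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}

\title{\bf Existence and nonexistence of optimal strategies in recursive
stochastic differential games with uncontrolled nondegenerate diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

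\begin{document}
\maketitle

\begin{abstract}
We ask when the lower value of a zero-sum stochastic differential game is
attained by a nonanticipative strategy. The games considered have compact
action sets, bounded state coefficients that are Lipschitz in the state, an
uncontrolled uniformly nondegenerate diffusion, and a cost given by a backward
equation with a monotonic generator. For a fixed state dimension and fixed
action sets, we prove that every such game has an optimal control-strategy pair
if and only if one player has a single action, or the state is scalar and the
player using controls has at most countably many actions. In all other cases
there is a time-independent game, smooth in the state, with no optimal strategy
at any initial position. In the plane, two actions per player suffice. The
proof shows that the Zvonkin--Veretennikov theorem does not survive an adapted
on-off switch: for some bounded vector field $f$ on $\R^2$, H\"older continuous
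of every order less than one, and some adapted $\{0,1\}$-valued process $u$,
the equation $dX=uf(X)\,dt+dB$ has no adapted solution. For additive noise in
dimension at least two, we also show that Osgood's condition is the sharp
requirement on the modulus of continuity of the feedback drift for a
verification theorem to yield an optimal strategy.
\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification.} 49N70, 60H10, 49L20.\\
{\it Key words.} Stochastic differential game; nonanticipative strategy;
verification theorem; strong solution; backward stochastic differential equation.

\section{Introduction}\label{sec1}

Fleming and Souganidis \cite{FS} based the theory of zero-sum stochastic
differential games (SDGs) on the nonanticipative strategies of Elliott and
Kalton \cite{EK}. One player chooses a control adapted to a given Brownian
motion, and the other answers it by a strategy. Buckdahn and Li \cite{BL}
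treated costs defined by backward stochastic differential equations (BSDEs),
and Wang and Xing \cite{WX} allowed generators that are monotonic rather than
Lipschitz. These works relate the value to a Hamilton--Jacobi--Bellman--Isaacs
(HJBI) equation and provide $\varepsilon$-optimal strategies; see also Krylov
\cite{K2}. The verification theorem \cite[Theorem 3.2]{WX} gives an exactly
optimal control-strategy pair, provided that the HJBI equation has a classical
solution and the optimal feedbacks are Lipschitz.

When the diffusion is nondegenerate and uncontrolled, one expects the
assumption on the feedbacks to be superfluous. With one player it is, because
a stochastic differential equation (SDE) with bounded Borel drift has a strong
solution by the theorem of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}. For
games in the weak formulation, saddle points exist under the Isaacs condition
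with no regularity of the feedbacks; see Hamad\`ene and Lepeltier \cite{HL},
and \cite{PTZ} for a comparison of the formulations. Does nondegenerate noise
also produce optimal nonanticipative strategies? We have not found this
question in the literature.

In this paper we answer it for the games of \cite{WX} with bounded state
coefficients and an uncontrolled, uniformly nondegenerate diffusion. Let $n$ be
the state dimension, $\U$ the action set of the player using controls, and $\V$
that of the player using strategies. Theorem \ref{main} states that all these
games have optimal pairs exactly when
\[
 \U\text{ or }\V\text{ is a singleton,}\qquad\text{or}\qquad
 n=1\text{ and }\U\text{ is at most countable.}
\]
For $n=1$ an optimal pair also exists whenever the lower and upper value
functions agree. For $n\ge2$, even smoothness, convexity and the Isaacs
condition together do not suffice (Example 5.1). When the noise is additive,
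Lipschitz continuity of the feedback drift can be weakened to Osgood's
condition, and for $n\ge2$ to no concave modulus that violates it (Proposition
\ref{osgood}).

The main difficulty is the case of an opponent with only two actions. A
strategy has to answer every adapted control, so its closed-loop equation has a
random drift. It is known that a random drift of the form $f(x-B_t)$ cancels
the noise and can destroy uniqueness \cite{FGP,Zh}, while Zhao \cite{Zh}
recovers well-posedness under Malliavin differentiability. An opponent with a
continuum of actions can imitate this cancellation, and our scalar
counterexample does so. An opponent who can only turn the drift on and off
cannot translate it. We show that she can switch in resonance with the Brownian
path, so that an oscillating drift no longer averages out. This gives Theorem
\ref{switch}: the equation
\begin{equation}\label{intro}
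 dX_s=u_sf(X_s)\,ds+dB_s,\qquad u_s\in\{0,1\},
\end{equation}
can have no adapted solution when $n\ge2$, although $f$ is deterministic,
bounded and H\"older continuous of every order less than one.

Classical equations without strong solutions have a discontinuous
path-dependent drift, as in Tsirelson \cite{Ts}, or an irregular diffusion
coefficient \cite{Ba,CR}. The work closest to Theorem \ref{switch} is that of
Hess-Childs and Rowan \cite{HR}. They rule out strong solutions with additive
noise for certain drifts in $L^\infty_tC^{-\rho}_x$, which are necessarily
unbounded. We share with them the use of randomized alternating shears
accumulating at one time, and of the separation of two solutions. The
accumulation of independent uniform phases goes back to \cite{Ts}. Sine shears
with random phases are due to Pierrehumbert \cite{Pi}, and negative moments of
the distance are a standard tool for two-point motions \cite{BS,BCG}. For
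transport equations, sharpness of Osgood's condition was shown in
\cite{CK,LLT}, in \cite{LLT} by alternating shears. What we add is the switching
mechanism, which creates such shears from a fixed bounded field in spite of the
noise. Our scalar existence proof adapts the monotone approximation of Gy\"ongy
and Pardoux \cite{GP}.

Section \ref{sec2} describes the games and the known results we use. Section
\ref{sec3} contains a verification theorem and the existence results. Section
\ref{sec4} treats \eqref{intro} and completes the classification. Section
\ref{sec5} gives two examples, on convex games and on the regularity of
feedbacks.

\section{Preliminaries}\label{sec2}

Let $B$ be the coordinate Brownian motion on the Wiener space
$(\Omega,\F,P)$, $\Omega=C_0([0,T];\R^n)$, and let $(\F_s)$ be its completed
filtration. We use the following notation.
\begin{itemize}
\item $\U$ and $\V$ are nonempty compact metric spaces, the action sets of
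players I and II.
\item $\mathcal U_{t,T}$ and $\mathcal V_{t,T}$ are the sets of progressively
measurable processes on $[t,T]$ with values in $\U$ and $\V$. We write
$u\equiv u'$ for equality $ds\otimes dP$-a.e.
\item $W^{1,2}_{q,\rm loc}$ is the parabolic Sobolev space on $(0,T)\times\R^n$.
\item A \emph{modulus} is a continuous, concave, nondecreasing function
$\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an
\emph{Osgood modulus} if $\int_0^1dr/\mu(r)=\infty$.
\end{itemize}
For $(t,x)\in[0,T)\times\R^n$, $u\in\mathcal U_{t,T}$ and
$v\in\mathcal V_{t,T}$, consider
\begin{align}
 X_s&=x+\int_t^sb(r,X_r,u_r,v_r)\,dr+\int_t^s\sigma(r,X_r)\,dB_r,\label{sde}\\
 Y_s&=h(X_T)+\int_s^Tg(r,X_r,Y_r,Z_r,u_r,v_r)\,dr-\int_s^TZ_r\,dB_r.\label{bsde}
\end{align}

\begin{hypo}\label{h1}
The functions $b$ and $\sigma$ are bounded, Lipschitz in $x$ uniformly in the
other variables, and continuous in the other variables uniformly in $x$. The
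$n\times n$ matrix $\sigma$ is invertible and $\sigma^{-1}$ is bounded.
\end{hypo}

\begin{hypo}\label{h2}
The real functions $h$ and $g$ satisfy the following, for some $\theta,C\ge0$
and $p\ge1$.
\begin{enumerate}
\item[(i)] $h$ is Lipschitz. The generator $g$ is Lipschitz in $(x,z)$
uniformly in $(t,y,u,v)$, and continuous in $(t,y,u,v)$ uniformly in $(x,z)$.
\item[(ii)] $(y-y')\big(g(t,x,y,z,u,v)-g(t,x,y',z,u,v)\big)\le\theta|y-y'|^2$.
\item[(iii)] $|g(t,x,y,z,u,v)-g(t,x,0,z,u,v)|\le C(1+|y|^p)$.
\end{enumerate}
\end{hypo}

Hypothesis \ref{h2} is the one used in \cite{WX}. Under these hypotheses
\eqref{bsde} is uniquely solvable, the comparison theorem holds, and
$E[\sup_s|Y_s|^q\,|\,\F_t]\le C_q(1+|x|^q)$ for all $q\ge2$, uniformly in the
controls \cite{Pa,BDHPS}. The cost is $J(t,x;u,v):=Y_t$.

A \emph{strategy} of player II is a map
$\beta:\mathcal U_{t,T}\to\mathcal V_{t,T}$ such that, for every stopping time
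$S$ with values in $[t,T]$, $u\equiv u'$ on $[t,S]$ implies
$\beta(u)\equiv\beta(u')$ on $[t,S]$. Strategies $\alpha$ of player I are
defined symmetrically. The lower and upper values are
\[
 W(t,x)=\essinf_\beta\esssup_uJ(t,x;u,\beta(u)),\qquad
 \overline W(t,x)=\esssup_\alpha\essinf_vJ(t,x;\alpha(v),v),
\]
with $W=\overline W=h$ at time $T$. We study the lower game. The upper game is
obtained by exchanging the players and changing signs.

\begin{definition}\label{opt}
A strategy $\hat\beta$ is \emph{optimal} at $(t,x)$ if
$J(t,x;u,\hat\beta(u))\le W(t,x)$ a.s.\ for every $u\in\mathcal U_{t,T}$. If
in addition $J(t,x;\hat u,\hat\beta(\hat u))=W(t,x)$, then
$(\hat u,\hat\beta)$ is an \emph{optimal control-strategy pair}.
\end{definition}

\begin{remark}
The verification theorem of \cite{WX} yields both properties. The definition of
an optimal pair in \cite{WX} mentions only the second. Under our hypotheses the
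second alone can always be met by a constant strategy (Step 1 of Theorem
\ref{exist}), but it guarantees nothing to player II.
\end{remark}

We shall use four known results.
\begin{enumerate}
\item[(F1)] (\cite{BL}.) If $g$ is also Lipschitz in $y$, then $W$ and
$\overline W$ are deterministic, continuous viscosity solutions of the lower
and upper HJBI equations.
\item[(F2)] (\cite{CKS}.) Let $a(t,x)$ be continuous and uniformly elliptic,
and let $F(t,x,\zeta)$ be continuous and uniformly Lipschitz in $\zeta$. A
continuous viscosity solution of $\partial_tw+\Tr(aD^2w)+F(t,x,Dw)=0$ belongs
to $W^{1,2}_{q,\rm loc}$ for all $q<\infty$ and satisfies the equation a.e.
\item[(F3)] (\cite[Chapter 2]{K1}.) Let $X$ be an It\^o process in $\R^n$ whose
drift, diffusion matrix and inverse diffusion matrix are bounded by $K$. Then
$E\int_t^T|F(s,X_s)|\,ds\le C(n,K,T)\|F\|_{L^{n+1}}$ for all Borel $F$.
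Moreover, It\^o's formula holds locally along $X$ for functions in
$W^{1,2}_{q,\rm loc}$, $q>n+2$.
\item[(F4)] (\cite{Ve}.) If $\sigma$ is as in Hypothesis \ref{h1} and $f(s,x)$
is bounded and Borel, then $dX=f(s,X)\,ds+\sigma(s,X)\,dB$ has a strong
solution from every initial position.
\end{enumerate}

\section{Verification theorem and existence of optimal pairs}\label{sec3}

Subsection \ref{sub31} gives a pointwise criterion for optimality that needs no
classical solution. Subsection \ref{sub32} constructs strategies satisfying it.

\subsection{Regularity of the value function and verification theorem}\label{sub31}

\begin{lemma}\label{reg}
Assume Hypotheses \ref{h1} and \ref{h2}. Then $W$ is deterministic, continuous,
and Lipschitz in $x$ uniformly in $t$. It belongs to $W^{1,2}_{q,\rm loc}$ for
all $q<\infty$, and
\begin{equation}\label{hjbi}
 \partial_tW+\tfrac12\Tr(\sigma\sigma^TD^2W)+H(t,x)=0\quad\text{a.e.},
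\end{equation}
where $H(t,x)=\max_{u}\min_{v}\HH(t,x,u,v)$ and
\[
 \HH(t,x,u,v)=\langle DW,b(t,x,u,v)\rangle+g\big(t,x,W,(DW)^T\sigma,u,v\big).
\]
The same holds for $\overline W$ with $\min_v\max_u$ in place of
$\max_u\min_v$.
\end{lemma}

\begin{proof}
Obtain $g_m$ from $g$ by replacing $y$ with its projection on $[-m,m]$ and then
mollifying in $y$ at scale $1/m$. The function $g_m$ is Lipschitz in $y$. It
satisfies (ii) with the same $\theta$, and has the same Lipschitz constant in
$(x,z)$ as $g$. By (i), $g_m\to g$ uniformly when $y$ stays bounded. Together
with (iii), this gives $|g_m-g|\le\varepsilon_m(1+|y|^{p+1})$ with
$\varepsilon_m\to0$.

Let $(Y^m,Z^m)$ and $J_m$ correspond to $g_m$. Omitting the other arguments,
\begin{multline*}
 (Y^m-Y)\big(g_m(Y^m,Z^m)-g(Y,Z)\big)\\
 \le\theta|Y^m-Y|^2+|Y^m-Y|\big(C|Z^m-Z|+\varepsilon_m(1+|Y|^{p+1})\big).
\end{multline*}
It\^o's formula and Gronwall's lemma give
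$|J_m-J|\le C\varepsilon_m(1+|x|^{p+1})$, uniformly in the controls. The same
argument gives $|J(t,x;u,v)-J(t,x';u,v)|\le C|x-x'|$. Hence $W$ is Lipschitz in
$x$ and is the locally uniform limit of the lower values associated with $g_m$.
The Hamiltonians also converge locally uniformly. By (F1) and the stability of
viscosity solutions, $W$ is a deterministic, continuous viscosity solution of
the lower HJBI equation. Now apply (F2) with
\[
 F(t,x,\zeta)=\max_u\min_v\big\{\langle\zeta,b(t,x,u,v)\rangle
 +g(t,x,W(t,x),\zeta^T\sigma(t,x),u,v)\big\}.
\]
The proof for $\overline W$ is the same.
\end{proof}

By Sobolev embedding, $DW$, $\HH$ and $H$ are continuous for $0<t<T$.

\begin{theorem}\label{ver}
Assume Hypotheses \ref{h1} and \ref{h2}, and let $X$ solve \eqref{sde}. If
$\HH(s,X_s,u_s,v_s)\le H(s,X_s)$ holds $ds\otimes dP$-a.e., then
$J(t,x;u,v)\le W(t,x)$. If equality holds a.e., then $J(t,x;u,v)=W(t,x)$.
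\end{theorem}

\begin{proof}
Put $\bar Y_s=W(s,X_s)$, $\bar Z_s=((DW)^T\sigma)(s,X_s)$ and
$K_s=H(s,X_s)-\HH(s,X_s,u_s,v_s)$. By (F3) and \eqref{hjbi}, on compact
subintervals of $(t,T)$,
\[
 d\bar Y_s=-\big[g(s,X_s,\bar Y_s,\bar Z_s,u_s,v_s)+K_s\big]ds+\bar Z_s\,dB_s .
\]
The process $\bar Z$ is bounded, the bracket grows at most polynomially in
$X_s$, and $W$ is continuous. So the identity extends to $[t,T]$, with
$\bar Y_T=h(X_T)$. Comparison with \eqref{bsde} proves both assertions.
\end{proof}

\subsection{Existence of optimal control-strategy pairs}\label{sub32}

Call a Borel map $\psi:(0,T)\times\R^n\times\U\to\V$ a \emph{response} if
\begin{equation}\label{resp}
 \HH(s,x,u,\psi(s,x,u))\le H(s,x)\quad\text{for all }(s,x,u).
\end{equation}
Any Borel selection of minimizers of $\HH(s,x,u,\cdot)$ is a response. The
\emph{feedback drift} of $\psi$ is $f(s,x,u)=b(s,x,u,\psi(s,x,u))$.

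\begin{theorem}\label{exist}
Assume Hypotheses \ref{h1} and \ref{h2}. An optimal control-strategy pair
exists at every $(t,x)\in[0,T)\times\R^n$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\U$ or $\V$ is a singleton;
\item[\rm(ii)] $n=1$ and $\U$ is at most countable;
\item[\rm(iii)] $n=1$ and $W=\overline W$ on $[0,T]\times\R$;
\item[\rm(iv)] $\sigma=I$, and the feedback drift of some response has an
Osgood modulus of continuity in $x$, uniformly in $(s,u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1.} Let $\psi$ be a response with feedback drift $f$. Let $\phi(s,x)$
be a Borel selection of maximizers of $u\mapsto\min_v\HH(s,x,u,v)$. Then
\eqref{resp} is an equality for $u=\phi(s,x)$. By (F4) there is an adapted
solution of
\[
 d\hat X_s=f(s,\hat X_s,\phi(s,\hat X_s))\,ds+\sigma(s,\hat X_s)\,dB_s,
 \qquad\hat X_t=x.
\]
Put $\hat u_s=\phi(s,\hat X_s)$ and $\hat v_s=\psi(s,\hat X_s,\hat u_s)$.
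Theorem \ref{ver} gives $J(t,x;\hat u,\hat v)=W(t,x)$. If $\U$ is a singleton,
the constant strategy $\hat v$ is therefore optimal. If $\V$ is a singleton, it
is the only strategy and is again optimal. This proves (i).

In the other cases it suffices to assign to each $u\in\mathcal U_{t,T}$ an
adapted solution $X^u$ of
\begin{equation}\label{closed}
 dX_s=f(s,X_s,u_s)\,ds+\sigma(s,X_s)\,dB_s,\qquad X_t=x,
\end{equation}
so that $X^{\hat u}=\hat X$, and $X^u=X^{u'}$ on $[t,S]$ whenever $u\equiv u'$
on $[t,S]$. Indeed, $\hat\beta(u)_s=\psi(s,X^u_s,u_s)$ is then a strategy, and
$(\hat u,\hat\beta)$ is optimal by Theorem \ref{ver}.

In case (iv), the process $X-B$ has to solve an ordinary differential equation
for each sample path. That equation has a unique solution, by the theorems of
Carath\'eodory and Osgood. The solution is adapted, being the limit of the
Euler approximations, and uniqueness gives the two required properties.

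{\bf Step 2.} In cases (ii) and (iii) we can choose $\psi$ and an at most
countable Borel partition $(\U_i)$ of $\U$ such that
$\psi(s,x,u)=\psi_i(s,x)$ for $u\in\U_i$. In case (ii), take the partition into
points. In case (iii), Lemma \ref{reg} gives $\min_v\max_u\HH=H$ a.e., and hence
everywhere by continuity. So we take $\U_1=\U$ and a Borel minimizer $\psi_1$
of $\max_u\HH$.

Let $f_l$ be the mollification of $f$ in $x$ at scale $1/l$. It is bounded by
$\|b\|_\infty$ and Lipschitz in $x$ with some constant $C_l$. Put
\[
 d_{l,i}(s,x)=\sup_{m\ge l}\sup_{u\in\U_i}|f_m(s,x,u)-f(s,x,u)|.
\]
Apply Lebesgue's differentiation theorem to the map
$x\mapsto b(s,x,\cdot,\psi_i(s,x))$, which takes values in the separable Banach
space $C(\U)$. It shows that $d_{l,i}\to0$ a.e.\ as $l\to\infty$.

Given $u$, define the stopping time
$\tau=\inf\{s\ge t:\int_t^s\mathbf 1_{\{u_r\ne\hat u_r\}}dr>0\}\wedge T$. For
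$j\le m$ put $f_{j,m}=\min_{j\le l\le m}f_l$. Let $X^{j,m}$ equal $\hat X$ on
$[t,\tau]$ and solve, after $\tau$, the Lipschitz equation
\[
 dX_s=f_{j,m}(s,X_s,u_s)\,ds+\sigma(s,X_s)\,dB_s .
\]
By the comparison theorem for scalar SDEs, $X^{j,m}$ is nonincreasing in $m$
and nondecreasing in $j$. It also lies between the two processes obtained with
the drifts $\pm\|b\|_\infty$. Hence
\[
 X^u:=\lim_{j\to\infty}\lim_{m\to\infty}X^{j,m}
\]
exists and is progressively measurable. Clearly $X^{\hat u}=\hat X$. If
$u\equiv u'$ on $[t,S]$, then $\tau\wedge S$ is the same for both controls.
Thus each $X^{j,m}$, and hence the limit, is the same on $[t,S]$.

{\bf Step 3.} It remains to show that $X=X^u$ solves \eqref{closed}. Choose
$m(j)\ge j$ such that $X^j:=X^{j,m(j)}\to X$ in $L^2(ds\otimes dP)$. The
estimate in (F3) holds for all $X^j$ with one constant. It passes to $X$ for
continuous compactly supported $F$. The occupation measure of $X$ therefore has
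a density in $L^2$, and the estimate holds for $X$ and all Borel $F$.
Consequently, for every $R>0$,
\begin{equation}\label{kry}
 \sup_jE\int_t^T\big[d_{l,i}(s,X^j_s)+d_{l,i}(s,X_s)\big]ds
 \le C\|d_{l,i}\mathbf 1_{\{|x|\le R\}}\|_{L^2}+CR^{-2}.
\end{equation}
So the left side tends to $0$ as $l\to\infty$. On $\{u_s\in\U_i\}$ we have, for
$l\le j$,
\[
 |f_{j,m(j)}(s,X^j_s,u_s)-f(s,X_s,u_s)|
 \le2d_{l,i}(s,X^j_s)+d_{l,i}(s,X_s)+C_l|X^j_s-X_s|.
\]
Let $j\to\infty$ and then $l\to\infty$. By \eqref{kry}, the left side tends to
$0$ in $L^1(ds\otimes dP)$ on each set $\{u_s\in\U_i\}$. It is bounded and the
partition is countable, so it tends to $0$ in $L^2$ on $[t,T]\times\Omega$.
The stochastic integrals converge because $\sigma$ is Lipschitz. Finally,
$\hat X$ solves \eqref{closed} on $[t,\tau]$, where $u\equiv\hat u$. Thus $X$
agrees a.e.\ with a continuous adapted solution of \eqref{closed}.
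\end{proof}

\section{Switched SDEs and nonexistence of optimal strategies}\label{sec4}

Subsection \ref{sub41} shows that a certain recursion has no adapted solution,
even approximately. Subsection \ref{sub42} forces that recursion on
\eqref{intro}, and Subsection \ref{sub43} returns to games.

\subsection{A recursion without adapted solutions}\label{sub41}

\begin{lemma}\label{anti}
Let $\Theta$ be uniform on $[0,2\pi]$. For $m\in\R$, $R\ge0$ and
$\varepsilon>0$,
\[
 E\big[(|\sin(m+R\cos\Theta)|\vee\varepsilon)^{-1/4}\big]
 \le4+4(R\vee\varepsilon)^{-1/4}.
\]
\end{lemma}

\begin{proof}
The claim is obvious if $R\le\varepsilon$, so let $R>\varepsilon$. For
$r\le1$, the set $\{|\sin|\le r\}$ consists of intervals of length at most
$\pi r$ centred at the points of $\pi\mathbb Z$. Its intersection with
$[m-R,m+R]$ has measure at most $2r(R+\pi)$. Hence
$A=\{c\in[-1,1]:|\sin(m+Rc)|\le r\}$ has measure $|A|\le9r/(R\wedge1)$. The
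density of $\cos\Theta$ increases with $|c|$, so
\[
 P(\cos\Theta\in A)\le\tfrac2\pi\arccos(1-|A|/2)\le(|A|/2)^{1/2}.
\]
Thus $Q=|\sin(m+R\cos\Theta)|/(R\wedge1)$ satisfies $P(Q\le r)\le3\sqrt r$ for
all $r>0$. It follows that
$E[Q^{-1/4}]\le\int_0^\infty(1\wedge3s^{-2})\,ds\le4$. The expectation in the
statement is therefore at most $4(R\wedge1)^{-1/4}$.
\end{proof}

In the next lemma and in Proposition \ref{strobe}, the probability space is
arbitrary. It carries a Brownian motion $B$ and a $\sigma$-field $\G$
independent of $B$, and $\G_s$ is the completion of
$\G\vee\sigma(B_r:r\le s)$. The times $(t_k)_{k\ge k_0}$ decrease strictly to
$0$, so a larger index means an earlier time. We fix
\[
 L=10^4 .
\]

\begin{lemma}\label{rec}
Let $\Theta_k$ be a function of the increments of $B$ on $[t_{k+1},t_k]$ that
is uniform on $[0,2\pi]$, and let $\gamma_k\in\R$. There is no sequence of real
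$\G_{t_k}$-measurable random variables $\eta_k$ such that, for all large $k$,
\begin{equation}\label{recursion}
 \eta_k=\gamma_k\eta_{k+2}+L\sin(\eta_{k+1}+\Theta_k)+\delta_k,
 \qquad E|\delta_k|\le L^{-2k}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{recursion} holds for all $k\ge K$, where $K\ge2$, and fix $N>K$.
Enlarge the space by an independent Brownian motion $\tilde B$, and resample
the noise before $t_N$:
\[
 B'_s=\tilde B_{s\wedge t_N}+B_s-B_{s\wedge t_N}.
\]
Each $\eta_k$ is a.s.\ a measurable function of $\G$ and $B|_{[0,t_k]}$. Define
$\eta'_k$, and likewise $\Theta'_k$ and $\delta'_k$, by substituting $B'$ for
$B$. The primed variables have the same joint law as the original ones. Put
\[
 S_k=\Big|\sin\frac{\eta_k-\eta'_k}2\Big|,\qquad\varepsilon_k=L^{-k},\qquad
 M_k=E\big[(S_k\vee\varepsilon_k)^{-1/4}\big].
\]

{\bf Step 1.} We show that $M_K\le12$ for every $N$. Let $K\le k<N$. Then
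$\Theta'_k=\Theta_k$, so
\begin{equation}\label{diff}
 \frac{\eta_k-\eta'_k}2
 =m_k+L\sin\Big(\frac{\eta_{k+1}-\eta'_{k+1}}2\Big)
 \cos\Big(\Theta_k+\frac{\eta_{k+1}+\eta'_{k+1}}2\Big)+\bar\delta_k,
\end{equation}
where $m_k=\gamma_k(\eta_{k+2}-\eta'_{k+2})/2$ and
$E|\bar\delta_k|\le\varepsilon_k^2$. The variables $m_k$, $\eta_{k+1}$ and
$\eta'_{k+1}$ are measurable for $\G_{t_{k+1}}\vee\sigma(\tilde B)$, and
$\Theta_k$ is independent of this $\sigma$-field.

Let $\tilde S_k$ be defined like $S_k$, with $\bar\delta_k$ deleted from
\eqref{diff}. On $\{|\bar\delta_k|\le\varepsilon_k\}$ we have
$\tilde S_k\vee\varepsilon_k\le2(S_k\vee\varepsilon_k)$. The complementary
event has probability at most $\varepsilon_k$, so it contributes at most $1$ to
$M_k$. Apply Lemma \ref{anti} conditionally, with $R=LS_{k+1}$ and
$\varepsilon=\varepsilon_k=L\varepsilon_{k+1}$. This gives
\[
 M_k\le2^{1/4}\big(4+4L^{-1/4}M_{k+1}\big)+1\le6+\tfrac12M_{k+1}.
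\]

For $k=N$, the variable $\eta'_N$ is measurable for $\G\vee\sigma(\tilde B)$,
and
\[
 \frac{\eta_N-\eta'_N}2=\frac{\gamma_N\eta_{N+2}-\eta'_N}2
 +\frac L2\sin(\eta_{N+1}+\Theta_N)+\frac{\delta_N}2 .
\]
The same argument with $R=L/2$ gives $M_N\le8\cdot2^{1/4}+1\le12$. Backward
induction yields $M_K\le12$.

{\bf Step 2.} Let $\mathcal K_N=\G\vee\sigma(B_s-B_{t_N}:s\ge t_N)$. Given
$\mathcal K_N$, the variables $\eta_K$ and $\eta'_K$ are independent and
identically distributed. Hence
\[
 4E[S_K^2]=E|e^{i\eta_K}-e^{i\eta'_K}|^2
 =2E\big|e^{i\eta_K}-E[e^{i\eta_K}|\mathcal K_N]\big|^2 .
\]
The $\sigma$-fields $\mathcal K_N$ increase to $\G\vee\sigma(B)$, so the right
side tends to $0$ as $N\to\infty$. By bounded convergence,
$M_K\to\varepsilon_K^{-1/4}=10^K\ge100$. This contradicts Step 1.
\end{proof}

\subsection{Switched SDEs without adapted solutions}\label{sub42}

\begin{lemma}\label{mix}
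Let $G:\R^2\to[-1,1]$ be Borel and $2\pi$-periodic in each variable, with mean
$\bar G$. Let $B$ be a planar Brownian motion. There is an absolute constant
$C$ such that, for all $z\in\R^2$ and $\lambda,\ell>0$,
\[
 E\Big|\frac1\ell\int_0^\ell G(z+\lambda B_s)\,ds-\bar G\Big|
 \le\frac C{\lambda\sqrt\ell}.
\]
\end{lemma}

\begin{proof}
We have $\sup_z|EG(z+B_r)-\bar G|\le Ce^{-r/2}$. This is trivial for $r\le1$,
and for $r\ge1$ it follows from the Fourier series of the heat kernel on the
torus. By the Markov property, $A_s=G(z+\lambda B_s)-\bar G$ satisfies
$|E[A_sA_r]|\le2Ce^{-\lambda^2|s-r|/2}$. Integrate over $[0,\ell]^2$ and use
the Cauchy--Schwarz inequality.
\end{proof}

From now on let $n\ge2$ in this subsection. Write $x^{(k)}=x^1$ for odd $k$ and
$x^{(k)}=x^2$ for even $k$, and let $e_{(k)}$ be the corresponding unit vector.
Let $\Phi$ be one of the two profiles
\begin{equation}\label{profiles}
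 \Phi(z)=\sin z\qquad\text{or}\qquad\Phi(z)=\tfrac\pi4\sgn(\sin z).
\end{equation}
Both are odd and bounded by $1$, and both satisfy
$\int_0^{2\pi}\Phi(z)\sin z\,dz=\pi$. Let $I_k$ be the middle third of
$[t_{k+1},t_k]$. Given positive frequencies $\lambda_k$, put
\begin{equation}\label{ak}
 \ell_k=t_k-t_{k+1},\qquad a_k=\frac{12L}{\lambda_{k-1}\ell_k}.
\end{equation}

\begin{prop}\label{strobe}
Let $\xi_s=\xi_0+B_s$, where $\xi_0$ is $\G$-measurable. Let $O_k\subset\R^n$
be Borel sets such that
\begin{equation}\label{small}
 L^{2k}\Big(\frac1{\lambda_k\sqrt{\ell_k}}
 +\sup_{s\in I_k}P(\xi_s\notin O_k)\Big)\longrightarrow0 .
\end{equation}
Let $f(s,x)$ be a Borel vector field with $|f|\le1$ such that, for $k\ge k_0$,
\begin{equation}\label{shear}
 f(s,x)=a_k\Phi(\lambda_kx^{(k+1)})\,e_{(k)}
 \quad\text{if }s\in I_k\text{ and }\operatorname{dist}(x,O_k)\le t_k.
\end{equation}
Then there is a $\{0,1\}$-valued progressively measurable process $u$ for which
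\[
 X_s=\xi_s+\int_0^su_rf(r,X_r)\,dr,\qquad0\le s\le t_{k_0},
\]
has no $(\G_s)$-adapted solution.
\end{prop}

\begin{proof}
Let $\Theta_k$ be a function of the increment of $B^1$ over the first third of
$[t_{k+1},t_k]$, chosen to be uniform on $[0,2\pi]$. Let $\Gamma(z,z')=1$ if
the fractional part of $z'/2\pi$ is less than $(1+\cos z)/2$, and
$\Gamma(z,z')=0$ otherwise. Define
\[
 u_s=\mathbf 1_{O_k}(\xi_s)\,
 \Gamma\big(\lambda_k\xi^{(k+1)}_s-\Theta_k,\ \lambda_k\xi^{(k)}_s\big)
 \quad\text{for }s\in I_k,
\]
and $u_s=0$ outside $\bigcup_kI_k$.

Suppose $X$ is an adapted solution. Put $\Delta=X-\xi$ and
$\eta_k=\lambda_{k-1}\Delta^{(k)}_{t_k}$. Since $|\Delta_s|\le s$, formula
\eqref{shear} applies at $(s,X_s)$ whenever $s\in I_k$ and $u_s=1$. So only the
coordinate $\Delta^{(k)}$ moves during $[t_{k+1},t_k]$. This has two
consequences:
\[
 \lambda_kX^{(k+1)}_s=\lambda_k\xi^{(k+1)}_s+\eta_{k+1}\ \text{ on }I_k,\qquad
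 \Delta^{(k)}_{t_{k+1}}=\Delta^{(k)}_{t_{k+2}}=\frac{\eta_{k+2}}{\lambda_{k+1}}.
\]
As $\lambda_{k-1}a_k=4L/|I_k|$, we obtain
\[
 \eta_k=\frac{\lambda_{k-1}}{\lambda_{k+1}}\eta_{k+2}
 +\frac{4L}{|I_k|}\int_{I_k}\mathbf 1_{O_k}(\xi_s)\,
 G_k\big(\lambda_k\xi^{(k+1)}_s,\lambda_k\xi^{(k)}_s\big)\,ds,
\]
where $G_k(z,z')=\Gamma(z-\Theta_k,z')\,\Phi(z+\eta_{k+1})$. Integrating first
in $z'$, we find that the mean of $G_k$ is
\[
 \frac1{2\pi}\int_0^{2\pi}\frac{1+\cos(z-\Theta_k)}2\,\Phi(z+\eta_{k+1})\,dz
 =\frac14\sin(\eta_{k+1}+\Theta_k).
\]
Both $\Theta_k$ and $\eta_{k+1}$ are known at the left endpoint of $I_k$. So
Lemma \ref{mix} applies conditionally on the past at that time. It shows that
the identity in \eqref{recursion} holds with
$\gamma_k=\lambda_{k-1}/\lambda_{k+1}$ and
\[
 E|\delta_k|\le4L\Big(\frac C{\lambda_k\sqrt{\ell_k}}
 +\sup_{s\in I_k}P(\xi_s\notin O_k)\Big).
\]
By \eqref{small}, this is at most $L^{-2k}$ for large $k$, contrary to Lemma
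\ref{rec}.
\end{proof}

To obtain a time-independent field, we place the shears in disjoint strips that
accumulate at $\{x^1=0\}$. Take
\[
 r_k=e^{-k^3},\qquad t_k=r_kr_{k+1},\qquad\lambda_k=e^{k^4}.
\]
Then $t_k/2\le\ell_k\le t_k$, and \eqref{ak} gives $a_k=\exp(-k^4+O(k^3))$. Fix
$k_1\ge3$ such that $a_k\le1$ for all $k\ge k_1$. Note that
$1/r_{k+1}\le\lambda_k$ for these $k$. Choose smooth functions
$\chi_k:\R\to[0,1]$ supported in $\{r_{k+1}<|z|<r_k\}$ and equal to $1$ on
$\{2r_{k+1}\le|z|\le r_k/2\}$, whose $m$th derivatives are bounded by
$C_mr_{k+1}^{-m}$. Define
\begin{equation}\label{field}
 f_\Phi(x)=\sum_{k\ge k_1}a_k\chi_k(x^1)\,\Phi(\lambda_kx^{(k+1)})\,e_{(k)}.
\end{equation}
The terms have disjoint supports, so $|f_\Phi|\le1$. We now return to the
Wiener space.

\begin{theorem}\label{switch}
Let $n\ge2$ and let $\Phi$ be either profile in \eqref{profiles}. For every
$(t,x)\in[0,T)\times\R^n$ there is a $\{0,1\}$-valued progressively measurable
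process $u$ such that
\begin{equation}\label{sw}
 dX_s=u_sf_\Phi(X_s)\,ds+dB_s,\qquad X_t=x,
\end{equation}
has no $(\F_s)$-adapted solution on $[t,T]$. For $\Phi=\sin$, the field
$f_\Phi$ is H\"older continuous of every order $\alpha<1$.
\end{theorem}

\begin{proof}
For $\Phi=\sin$, the $k$th term of \eqref{field} is bounded by $a_k$ and has
Lipschitz constant at most $Ca_k\lambda_k$. Its $\alpha$-H\"older norm is
therefore at most $Ca_k\lambda_k^\alpha=\exp(-(1-\alpha)k^4+O(k^3))$, which is
summable.

Let $\tau$ be the first time $s\ge t$ at which $x^1+B^1_s-B^1_t=0$. The event
$A=\{\tau<(t+T)/2\}$ has positive probability. Under $P(\cdot\,|A)$, the
process $B_{\tau+s}-B_\tau$, $s\le(T-t)/2$, is a Brownian motion independent of
$\G:=\F_\tau$. The associated $\G_s$ equals $\F_{\tau+s}$ up to null sets. We
apply Proposition \ref{strobe} to this Brownian motion, with $k_0\ge k_1$ so
large that $t_{k_0}<(T-t)/2$, and with
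\[
 \xi_0=x+B_\tau-B_t,\qquad O_k=\{z\in\R^n:3r_{k+1}\le|z^1|\le r_k/3\}.
\]
Condition \eqref{shear} holds because $t_k\le r_{k+1}\le r_k/6$. Since
$\xi_0^1=0$ and $I_k\subset[t_k/3,t_k]$, for $s\in I_k$ we have
\[
 P(\xi_s\notin O_k\,|\,A)\le\frac{3r_{k+1}}{\sqrt s}+\frac{3\sqrt s}{r_k}
 \le9\sqrt{r_{k+1}/r_k}\le9e^{-3k^2/2}.
\]
Also $\lambda_k\sqrt{\ell_k}=\exp(k^4+O(k^3))$. Hence \eqref{small} holds.

On $A$, use the switch of Proposition \ref{strobe} during
$[\tau,\tau+t_{k_0}]$, and set $u=0$ everywhere else. An adapted solution of
\eqref{sw} would satisfy $X_\tau=\xi_0$ on $A$. Then $X_{\tau+\cdot}$ would
contradict the proposition.
\end{proof}

\begin{remark}
For $\Phi=\sin$, equation \eqref{sw} has a solution along every Brownian path,
by Carath\'eodory's theorem. What fails is an adapted choice among these
solutions. Enlarging the filtration by a $\sigma$-field independent of $B$ does
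not help, since that $\sigma$-field can be absorbed into $\G$.
\end{remark}

\subsection{Classification of dimensions and action sets}\label{sub43}

\begin{lemma}\label{zero}
Assume Hypotheses \ref{h1} and \ref{h2}. Suppose that $h=0$, that $g$ does not
depend on $(y,z)$, and that $\min_vg(s,x,u,v)=0$ for all $(s,x,u)$. Then $W=0$.
An optimal strategy $\beta$ must satisfy
\begin{equation}\label{nocost}
 g(s,X_s,u_s,\beta(u)_s)=0\quad ds\otimes dP\text{-a.e., for every }
 u\in\mathcal U_{t,T}.
\end{equation}
If $g$ does not depend on $u$ either, then $\overline W=0$.
\end{lemma}

\begin{proof}
Here $J=E[\int_t^Tg\,ds\,|\,\F_t]\ge0$. Choose a Borel map $\psi$ with
$g(s,x,u,\psi(s,x,u))=0$, and a partition $(s_i)$ of $[t,T]$ of mesh
$\varepsilon$. The recursive rule $v_s=\psi(s,X_{s_i},u_s)$ on
$(s_i,s_{i+1}]$ defines a strategy. Its running cost is at most
$C|X_s-X_{s_i}|$, so $J\le C\sqrt\varepsilon$ for every $u$. Hence $W=0$, and
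\eqref{nocost} follows.

If $g$ does not depend on $u$, choose $\psi$ independent of $u$. Then $v$ on
$(s_i,s_{i+1}]$ is determined by $X_{s_i}$. It can thus be constructed
recursively against any strategy of player I, and $\overline W=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $n\ge1$ and nonempty compact metric spaces $\U$ and $\V$. The following are
equivalent.
\begin{enumerate}
\item[\rm(a)] Every game satisfying Hypotheses \ref{h1} and \ref{h2} has an
optimal control-strategy pair at every point of $[0,T)\times\R^n$.
\item[\rm(b)] Every such game has an optimal strategy at some point of
$[0,T)\times\R^n$.
\item[\rm(c)] $\U$ or $\V$ is a singleton, or $n=1$ and $\U$ is at most
countable.
\end{enumerate}
If {\rm(c)} fails, then {\rm(b)} fails for a game with $\sigma=I$, $h=0$ and
$W=0$, in which $b$ and $g$ depend only on $(x,u,v)$ and have bounded
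$x$-derivatives of all orders. For $n\ge2$, this game also has $\overline W=0$.
\end{theorem}

\begin{proof}
Theorem \ref{exist} shows that (c) implies (a), and (a) implies (b). Suppose
that (c) fails. Choose distinct points $v_+,v_-\in\V$ and put
\[
 \nu(v)=\frac{d(v,v_-)-d(v,v_+)}{d(v,v_-)+d(v,v_+)}\in[-1,1],
\]
so that $\nu(v_\pm)=\pm1$. Let $\rho(z)=e^{-1/z}$ for $z>0$ and $\rho(z)=0$ for
$z\le0$.

{\bf Step 1.} Let $n=1$, so that $\U$ is uncountable. Then $\U$ contains a
Cantor set. By Tietze's theorem there is a continuous surjection
$\kappa:\U\to[0,2\pi]$, and by compactness it has a Borel right inverse. Take
\[
 b=\nu(v),\qquad g=1-\nu(v)^2+\rho\big(\nu(v)\sin(x-\kappa(u))\big).
\]
One of $v_\pm$ always makes $g$ vanish, so Lemma \ref{zero} applies.

Suppose $\beta$ is optimal at $(t,x)$. Let player I use a control with
$\kappa(u_s)=x+B_s-B_t$ modulo $2\pi$. The process
$\Delta_s=X_s-x-B_s+B_t$ is absolutely continuous, with
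$\dot\Delta=\nu(\beta(u))$. By \eqref{nocost},
\[
 |\dot\Delta|=1\quad\text{and}\quad\dot\Delta\sin\Delta\le0\quad\text{a.e.}
\]
The second relation says that $1-\cos\Delta$ is nonincreasing. Since
$\Delta_t=0$, it forces $\Delta\equiv0$. This contradicts the first relation.

{\bf Step 2.} Let $n\ge2$. Choose a continuous $\kappa:\U\to[0,1]$ that takes
both values $0$ and $1$. With the notation of \eqref{field} and
$w_k(x)=\sin(\lambda_kx^{(k+1)})$, take
\begin{equation}\label{game}
\begin{aligned}
 b(x,u,v)&=\kappa(u)\nu(v)c(x),\qquad
 c(x)=\frac\pi4\sum_{k\ge k_1}a_k\chi_k(x^1)\,e_{(k)},\\
 g(x,v)&=\sum_{k\ge k_1}\lambda_k^{-k}\chi_k(x^1)
 \big[(1-\nu(v))\rho(w_k(x))+(1+\nu(v))\rho(-w_k(x))\big].
\end{aligned}
\end{equation}
The $m$th derivatives of the $k$th terms are bounded by $C_ma_kr_{k+1}^{-m}$
and $C_m\lambda_k^{m-k}$ respectively. Both bounds are summable in $k$, so $b$
and $g$ have the stated smoothness. We have $g\ge0$, and at each $x$ at most
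one $\chi_k(x^1)$ is nonzero. So one of $v_\pm$ makes $g$ vanish, and Lemma
\ref{zero} gives $W=\overline W=0$.

Let $x$ lie outside the Lebesgue null set $\mathcal N=\bigcup_k\{w_k=0\}$. If
$g(x,v)=0$ and $\chi_k(x^1)>0$, then $\nu(v)=\sgn w_k(x)$. Hence
\[
 g(x,v)=0\quad\Longrightarrow\quad b(x,u,v)=\kappa(u)f_\Phi(x),
 \qquad\Phi=\tfrac\pi4\sgn\circ\sin .
\]
Suppose $\beta$ is optimal at some initial position. Let player I use a
two-valued control for which $\kappa(u_s)$ is the switch of Theorem
\ref{switch}. By (F3), the resulting state $X$ spends no time in $\mathcal N$.
By \eqref{nocost}, $X$ is then an adapted solution of \eqref{sw}. This
contradicts Theorem \ref{switch}.
\end{proof}

\section{Example}\label{sec5}

The first example shows that convexity and the Isaacs condition do not restore
optimal strategies when $n\ge2$. The second tests the regularity assumed of the
feedback in a verification theorem.

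\medskip\noindent{\bf Example 5.1.} In \eqref{game}, take $\U=[0,1]$,
$\V=[-1,1]$, $\kappa(u)=u$ and $\nu(v)=v$. The state equation is
\[
 dX_s=u_sv_s\,c(X_s)\,ds+dB_s .
\]
Player I damps the action of player II by a factor in $[0,1]$, like the market
friction in \cite[Example 5.3]{WX}. The functions $b$ and $g$ are smooth and
affine in each action, so the Isaacs condition holds by the minimax theorem.
The value is the classical solution $0$ of the HJBI equation. Nevertheless,
Step 2 of Theorem \ref{main} shows that player II has no optimal strategy at
any initial position. Thus Theorem \ref{exist}(iii) does not extend to
$n\ge2$.

If the noise is removed, the same game has a constant optimal strategy. Indeed,
if $c(x)=0$, the state does not move and the cost is zero. Otherwise
$\chi_k(x^1)>0$ for one $k$. The state then stays on one orbit of the smooth
field $c$, along which $\chi_k$ remains positive and $x^{(k+1)}$ is constant.
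So the action $v=\sgn w_k(x)$ has zero cost against every control. In this game
it is the noise that destroys the optimal strategy.

\medskip\noindent{\bf Example 5.2.} Let $n\ge2$, and let $\mu$ be a modulus
with $\int_0^1dr/\mu(r)<\infty$. We choose new parameters
\[
 \lambda_k=L^{3k},\qquad
 \ell_k=\frac1{k^2}+\frac1{\lambda_k\mu(1/\lambda_k)},\qquad
 t_k=\sum_{j\ge k}\ell_j .
\]
The series converges, because
$\int_{1/\lambda_{k+1}}^{1/\lambda_k}dr/\mu(r)\ge1/(2\lambda_k\mu(1/\lambda_k))$.
By \eqref{ak}, $a_k\le12L^4\mu(1/\lambda_k)\to0$. Fix $k_0$ such that
$t_{k_0}<T$ and $a_k\le1$ for all $k\ge k_0$. Choose continuous functions
$\tilde\chi_k:\R\to[0,1]$ supported in $(t_{k+1},t_k)$ and equal to $1$ on
$I_k$. Put
\[
 f(s,x)=\sum_{k\ge k_0}a_k\tilde\chi_k(s)\sin(\lambda_kx^{(k+1)})\,e_{(k)}.
\]
This field is continuous and $|f|\le1$. Since $\mu$ is concave and
nondecreasing, $\mu(1/\lambda)(1\wedge\lambda r)\le\mu(r)$ for all
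$\lambda,r>0$. Hence
\[
 |f(s,x)-f(s,x')|\le24L^4\mu(|x-x'|).
\]
Conditions \eqref{small} and \eqref{shear} hold with $O_k=\R^n$, since
$L^{2k}/(\lambda_k\sqrt{\ell_k})\le kL^{-k}$. By Proposition \ref{strobe}, for
each $x$ there is a switch $u$ such that $dX=uf(s,X)\,ds+dB$, $X_0=x$, has no
adapted solution.

Now let $\U=\{0,1\}$, let $\V$ be the closed unit ball of $\R^n$, and take
$b=uv$, $\sigma=I$ and $h=0$. Every closed subset of a Euclidean space is the
zero set of a nonnegative smooth function with bounded derivatives of all
orders. Let $g(s,x,v)$ be such a function for the graph of $f$. By Lemma
\ref{zero}, $W=0$, so $\HH=g$ and $H=0$. The only response is therefore
$\psi(s,x,u)=f(s,x)$, and its feedback drift is $uf(s,x)$. By \eqref{nocost},
an optimal strategy at $(0,x)$ would provide the adapted solution that we have
just excluded.

\medskip
Example 5.2 and Theorem \ref{exist}(iv) together give the following result.

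\begin{prop}\label{osgood}
Let $n\ge2$ and let $\mu$ be a modulus. Consider the games satisfying
Hypotheses \ref{h1} and \ref{h2} with $\sigma=I$, in which the feedback drift
of some response has a multiple of $\mu$ as modulus of continuity in $x$,
uniformly in $(s,u)$. All these games have optimal control-strategy pairs at
all initial positions if and only if $\mu$ is an Osgood modulus. Otherwise
there is such a game, with smooth coefficients and $W=0$, that has no optimal
strategy at any point $(0,x)$.
\end{prop}

\section{Conclusion}

For recursive games with bounded state coefficients and an uncontrolled,
uniformly nondegenerate diffusion, we have determined the dimensions and action
sets for which optimal strategies always exist. When both players have a choice
and $n\ge2$, a smooth solution of the HJBI equation does not guarantee an
optimal strategy, so a verification theorem needs a further assumption. For
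additive noise, Osgood continuity of the feedback drift is sufficient and is
sharp among moduli. In our counterexamples, every action of player I maximizes
$\min_v\HH$. We do not know whether optimal strategies exist for generic
coefficients when $n\ge2$.

\begin{thebibliography}{99}\small
\bibitem{Ba} M.~T. Barlow, One dimensional stochastic differential equations
with no strong solution, J. London Math. Soc. 26 (1982) 335--347.
\bibitem{BS} P.~H. Baxendale, D.~W. Stroock, Large deviations and stochastic
flows of diffeomorphisms, Probab. Theory Related Fields 80 (1988) 169--215.
\bibitem{BCG} A. Blumenthal, M. Coti Zelati, R.~S. Gvalani, Exponential mixing
for random dynamical systems and an example of Pierrehumbert, Ann. Probab. 51
(2023) 1559--1601.
\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$
solutions of backward stochastic differential equations, Stochastic Process.
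Appl. 108 (2003) 109--129.
\bibitem{BL} R. Buckdahn, J. Li, Stochastic differential games and viscosity
solutions of Hamilton--Jacobi--Bellman--Isaacs equations, SIAM J. Control
Optim. 47 (2008) 444--475.
\bibitem{CK} R. Colombo, A. Kumar, Sharpness of the Osgood criterion for the
continuity equation with divergence-free vector fields, arXiv:2601.12096.
\bibitem{CR} A.~M.~G. Cox, B.~A. Robinson, SDEs with no strong solution arising
from a problem of stochastic control, Electron. J. Probab. 28 (2023) 1--24.
\bibitem{CKS} M.~G. Crandall, M. Kocan, A. \'Swi\c{e}ch, $L^p$-theory for fully
nonlinear uniformly parabolic equations, Comm. Partial Differential Equations
25 (2000) 1997--2053.
\bibitem{EK} R.~J. Elliott, N.~J. Kalton, The existence of value in
differential games, Mem. Amer. Math. Soc. 126 (1972).
\bibitem{FGP} F. Flandoli, M. Gubinelli, E. Priola, Well-posedness of the
transport equation by stochastic perturbation, Invent. Math. 180 (2010) 1--53.
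\bibitem{FS} W.~H. Fleming, P.~E. Souganidis, On the existence of value
functions of two-player, zero-sum stochastic differential games, Indiana Univ.
Math. J. 38 (1989) 293--314.
\bibitem{GP} I. Gy\"ongy, E. Pardoux, On quasi-linear stochastic partial
differential equations, Probab. Theory Related Fields 94 (1993) 413--425.
\bibitem{HL} S. Hamad\`ene, J.-P. Lepeltier, Zero-sum stochastic differential
games and backward equations, Systems Control Lett. 24 (1995) 259--263.
\bibitem{HR} E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for
additive SDEs, arXiv:2604.23883.
\bibitem{K1} N.~V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{K2} N.~V. Krylov, On the adjoint Markov policies in stochastic
differential games, arXiv:1903.10072.
\bibitem{LLT} K.~L. Liss, K. Luan, C. Tan, Sharpness of the Osgood threshold
for anomalous dissipation and non-uniqueness in passive scalar transport,
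arXiv:2611.24784.
\bibitem{Pa} E. Pardoux, BSDEs, weak convergence and homogenization of
semilinear PDEs, in: Nonlinear Analysis, Differential Equations and Control,
Kluwer, 1999, 503--549.
\bibitem{Pi} R.~T. Pierrehumbert, Tracer microstructure in the large-eddy
dominated regime, Chaos Solitons Fractals 4 (1994) 1091--1110.
\bibitem{PTZ} D. Possama\"i, N. Touzi, J. Zhang, Zero-sum path-dependent
stochastic differential games in weak formulation, Ann. Appl. Probab. 30 (2020)
1415--1457.
\bibitem{Ts} B.~S. Tsirelson, An example of a stochastic differential equation
having no strong solution, Theory Probab. Appl. 20 (1975) 416--418.
\bibitem{Ve} A.~Yu. Veretennikov, On strong solutions and explicit formulas for
solutions of stochastic integral equations, Math. USSR-Sb. 39 (1981) 387--403.
\bibitem{WX} G. Wang, Z. Xing, Recursive stochastic differential games with
non-Lipschitzian generators and viscosity solutions of
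Hamilton--Jacobi--Bellman--Isaacs equations, arXiv:2404.12129.
\bibitem{Zh} G. Zhao, SDEs with random and irregular coefficients,
arXiv:2003.04436.
\bibitem{Zv} A.~K. Zvonkin, A transformation of the phase space of a diffusion
process that removes the drift, Math. USSR-Sb. 22 (1974) 129--149.
\end{thebibliography}

\end{document}
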